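\documentclass[letterpaper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\icx}{\leq_{\mathrm{icx}}}
\DeclareMathOperator{\rank}{rank}

\title{A Matroid Extension of Reimer's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Baron and Kahn compared the maximum number of increasing events that occur disjointly with a count of independent events. We ask which ways of counting admit such a comparison, in the mean, for \emph{arbitrary} events in a finite product space. A count with increments $0$ and $1$ can qualify only if it is the nullity function of a matroid. We prove the comparison, in the increasing convex order, for every matroid representable over a field, and for every matroid once the independent probabilities are multiplied by four. In the representable case the independent samples may be replaced by samples coupled coordinate by coordinate in any way. This contains Reimer's Inequality and its dual, and the proof, a short rank argument, uses neither.
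\end{abstract}

\section{Introduction}

This note asks how much of a theorem of Baron and Kahn \cite{BaK} on disjoint occurrence survives without monotonicity, when one keeps track of which events occur disjointly as well as how many. The question leads to matroids.

Throughout, $(\Omega,\mu)=\prod_{j=1}^n(\Omega_j,\mu_j)$ is a product of finite probability spaces, $A_1,\ldots,A_k\subseteq\Omega$ are events, $p_i=\mu(A_i)$, and $[k]=\{1,\ldots,k\}$. A set $S\subseteq[n]$ \emph{witnesses} $\omega\in A$ if $A$ contains every point that agrees with $\omega$ on $S$. A set $I\subseteq[k]$ \emph{occurs disjointly at} $\omega$ if there are pairwise disjoint sets $S_i$ ($i\in I$) with $S_i$ witnessing $\omega\in A_i$. The set of such $\omega$ is denoted $\square_{i\in I}A_i$. The basic fact is
\begin{equation}\label{BKR}
\mu(\square_{i\in I}A_i)\leq\prod_{i\in I}p_i,
\end{equation}
due to van den Berg and Kesten \cite{BK} for increasing events and to Reimer \cite{Reimer} in general.

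For $F:2^{[k]}\to\mathbb{R}$, put
\[
X_F=\max\{F(I): I\text{ occurs disjointly at }\omega\},\qquad Y_F=F(R),
\]
where $\omega$ has law $\mu$ and the random set $R\subseteq[k]$ contains each $i$ independently with probability $p_i$. Baron and Kahn proved that, for $F(I)=|I|$, the variable $Y_F$ stochastically dominates $X_F$, provided the $\Omega_j$ are partially ordered, the $\mu_j$ positively associated and the $A_i$ all increasing. Their argument adapts to any nondecreasing $F$. They also observed that domination fails for arbitrary events.

Call $F$ a \emph{count} if $F(\emptyset)=0$ and adding an element to a set always increases $F$ by $0$ or $1$. Our question is this: \emph{for which counts does $\E X_F\leq\E Y_F$ hold whatever the space and the events?}

The example of \cite[Remark (ii)]{BaK} yields a necessary condition. Fix $J\subseteq[k]$ and distinct $a,b\notin J$. Let $\Omega=\{0,1\}$ be uniform, $A_a=\{0\}$, $A_b=\{1\}$, $A_i=\Omega$ for $i\in J$, and $A_i=\emptyset$ otherwise. Then $\E X_F\leq \E Y_F$ reads
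\[
F(J\cup\{a\})+F(J\cup\{b\})\leq F(J)+F(J\cup\{a,b\}).
\]
So $F$ must be supermodular. For a count, this says exactly that $|I|-F(I)$ is the rank function of a matroid on $[k]$; that is, $F$ is the matroid's \emph{nullity function}. (See \cite{Oxley} for matroid terminology.)

For representable matroids we prove the converse, in a stronger form. Write $U\icx V$ if $\E f(U)\leq\E f(V)$ for every nondecreasing convex $f:\mathbb{R}\to\mathbb{R}$.

\begin{thm}\label{Tmain}
If $F$ is the nullity function of a matroid on $[k]$ representable over some field, then for arbitrary events $A_1,\ldots,A_k$ in a finite product probability space,
\begin{equation}\label{main}
X_F\icx Y_F .
\end{equation}
\end{thm}

\bigskip\noindent\textbf{\emph{Remarks.}}
\begin{itemize}
\item[(i)] If the matroid is a single circuit, then $F(I)=\one\{I=[k]\}$ and \eqref{main} is Reimer's Inequality. If every element is a loop, then $F(I)=|I|$ and we have the two variables of \cite{BaK}. If the events are indexed by the edges of a graph, we may take $X_F$ to be the largest cycle rank of a subgraph whose events occur disjointly, and $Y_F$ is then the cycle rank under independent bond percolation. The same goes for the top Betti number of a simplicial complex, with events indexed by the top-dimensional faces.

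\item[(ii)] The example above, with $k=2$ and $F(I)=|I|$, shows that $\icx$ cannot be upgraded to stochastic domination. For general counts, even multiplying the $p_i$ by a constant $L$ does not restore the comparison of means. Take $\Omega=[q]^n$ uniform with $q>L$, and the $nq$ events $A_{j,a}=\{\omega_j=a\}$. Let $F(I)$ be $1$ if $I$ contains a pair $(j,a)$ for every $j$, and $0$ otherwise. Then $X_F\equiv1$, while the mean of $F$ on a random set of density $L/q$ is $(1-(1-L/q)^q)^n$, which tends to $0$ as $n\to\infty$.

\item[(iii)] Let $\lambda=\sum p_i>0$ and $\varphi(x)=(1+x)\log(1+x)-x$. In the setting of Theorem~\ref{Tmain}, for $s\geq0$,
\[
\Pr(X_F\geq \E Y_F+s)\leq\exp[-\lambda\,\varphi(s/\lambda)].
\]
The case $F(I)=|I|$ is \cite[Theorem 3]{BaK}. To see the bound, expose $R$ one element at a time. This gives $Y_F-\E Y_F=\sum_i c_i(\one\{i\in R\}-p_i)$, with $c_i\in[0,1]$ determined by $R\cap[i-1]$. Hence $\E e^{\theta(Y_F-\E Y_F)}\leq\exp[\lambda(e^\theta-1-\theta)]$ for $\theta\geq0$, and we apply \eqref{main} and Markov's Inequality with $\theta=\log(1+s/\lambda)$.

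\item[(iv)] The closest earlier work, besides \cite{BaK}, is of two kinds. Goldstein and Rinott \cite{GR} extended \eqref{BKR} to products of nonnegative functions. Negatively associated variables were compared with independent ones by Shao \cite{Shao}, for convex functions of the sum, and by Christofides and Vaggelatou \cite{CV}, for supermodular functions. The case $F(I)=|I|$ of \eqref{main} can be obtained from Reimer's Inequality in Shao's manner, by making the events independent one at a time. For general matroids the maximum in $X_F$ obstructs this, and we know no derivation of \eqref{main} from \eqref{BKR}.
\end{itemize}

\bigskip
One can generate $R$ by testing each event on its own independent sample from $\mu$. It turns out that independence of the samples is not needed. By a \emph{product coupling} we mean a random $\xi=(\xi^1,\ldots,\xi^k)\in\Omega^k$ such that each $\xi^i$ has law $\mu$ and the $n$ columns $(\xi^1_j,\ldots,\xi^k_j)$ are independent. Any dependence within a column is allowed. Say $I$ occurs disjointly at $\xi$ if there are pairwise disjoint $S_i$ ($i\in I$) with $S_i$ witnessing $\xi^i\in A_i$, and put
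\[
X_F(\xi)=\max\{F(I):I\text{ occurs disjointly at }\xi\},\qquad
Y_F(\xi)=F(\{i:\xi^i\in A_i\}).
\]

We can also allow more functions. Call $F$ a \emph{linear nullity} if there are subspaces $C_1,\ldots,C_k$ of a finite-dimensional vector space $C$, over some field, such that
\begin{equation}\label{null}
F(I)=\dim C(I),\qquad\text{where } C(I)=\bigcap_{i\notin I}C_i
\end{equation}
and $C([k])=C$. The nullity function of the matroid of vectors $u_1,\ldots,u_k$ has this form, with $C=\{c:\sum c_iu_i=0\}$ and $C_i=\{c\in C:c_i=0\}$. So does $\sum_{i\in I}w_i$ for any nonnegative integers $w_i$.

\begin{thm}\label{Tcoupling}
Let $F$ be a linear nullity. For arbitrary events $A_1,\ldots,A_k$ in a finite product probability space and any two product couplings $\xi$ and $\eta$,
\[
X_F(\xi)\icx Y_F(\eta).
\]
\end{thm}

Theorem~\ref{Tmain} follows on taking the $\xi^i$ equal and the $\eta^i$ independent. Other choices are of interest already for $F(I)=\one\{I=[k]\}$. Taking the $\xi^i$ independent and the $\eta^i$ equal gives
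\begin{equation}\label{dual}
\mu^{\otimes k}\{\xi:[k]\text{ occurs disjointly at }\xi\}\leq\mu(A_1\cap\cdots\cap A_k).
\end{equation}
For $k=2$ this is the dual inequality of Kahn, Saks and Smyth \cite{KSS}. On uniform $\Omega=\mathbb{Z}_q^n$, taking $\xi^i=\omega$ and $\eta^i=\omega-a_i$ gives
\begin{equation}\label{shift}
|\square_{i=1}^kA_i|\leq|(A_1+a_1)\cap\cdots\cap(A_k+a_k)|\qquad\text{for all }a_1,\ldots,a_k\in\mathbb{Z}_q^n.
\end{equation}
For $k=q=2$ and $a_2-a_1=(1,\ldots,1)$ this is the inequality underlying Reimer's proof. For arbitrary events and $k\geq3$, both \eqref{dual} and \eqref{shift} appear to be new.

For matroids that are not representable we lose a constant factor in the probabilities. By Remark (ii), even this is impossible for general counts.

\begin{thm}\label{Tall}
Let $F$ be the nullity function of any matroid on $[k]$, and let $A_1,\ldots,A_k$ be arbitrary events in a finite product probability space. If $R'$ contains each $i$ independently with probability $\min\{1,4p_i\}$, then $X_F\icx F(R')$.
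\end{thm}

We do not know whether the $4$ can be replaced by $1$, and to that extent our question remains open. Nor do we know whether $\E X_F\leq\E Y_F$ for every nondecreasing supermodular $F$.

\bigskip\noindent{\em\textbf{Note on Methods.}} Reimer's proof \cite{Reimer} is also a dimension count, and the idea of attaching linearly independent product vectors to the points of $A_1\square A_2$ is his. What we add is to let the vectors move with a parameter, starting from a position where their independence is obvious. The semicontinuity we then use is a standard tool in the study of degenerations of quiver representations (e.g.\ \cite{Riedtmann}). Reduction to uniform measures goes back to van den Berg and Fiebig \cite{BF}. Inequality \eqref{cyclic} below is in the spirit of Samorodnitsky's bounds \cite{Sam} on the weight enumerator of a binary code in terms of expected nullity.

\section{Proofs}

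We first note that in Theorems~\ref{Tcoupling} and \ref{Tall} it suffices to compare means. Write $x_+=\max\{x,0\}$. On $\{0,\ldots,m\}$, a nondecreasing convex function is a constant plus a nonnegative combination of the functions $(x-r)_+$, $0\leq r<m$. Also $(X_F-r)_+=X_{(F-r)_+}$. So we need only check that the two classes of functions are closed under $F\mapsto(F-1)_+$.

If $F$ is the nullity function of a matroid with rank function $\rho$, then $(F-1)_+$ is the nullity function of its elongation, the matroid with rank function $\min\{|I|,\rho(I)+1\}$. If $F$ is as in \eqref{null}, we may assume the field is infinite, since extending scalars does not change $F$. Then some linear functional on $C$ vanishes identically on none of the nonzero spaces $C(I)$. Intersecting $C$ and the $C_i$ with its kernel turns $F$ into $(F-1)_+$.

The main step is the following counting statement.

\begin{lemma}\label{Lcount}
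Let $F$ be a linear nullity and $B_1,\ldots,B_k\subseteq Q=[q]^n$. For each $z\in Q$ let $I(z)\subseteq[k]$ occur disjointly at $z$, with respect to the events $B_i$. Let $\pi_{ij}$ $(i\in[k],\,j\in[n])$ be permutations of $[q]$, and put
\[
\pi_i(y)=(\pi_{i1}(y_1),\ldots,\pi_{in}(y_n)),\qquad W(x)=\{i:x\in\pi_i(B_i)\}.
\]
Then
\[
\sum_{z\in Q}F(I(z))\leq\sum_{x\in Q}F(W(x)).
\]
\end{lemma}

\begin{proof}
In \eqref{null}, take $C=\K^m$ and $C_i=\ker L_i$, where $\K$ is a field and the $L_i$ are matrices over $\K$. With $t$ an indeterminate, define $q\times q$ matrices $M_{ij}$ and $Q\times Q$ matrices $M_i$ over $\K[t]$ by
\[
M_{ij}(b,a)=(1-t)\,\one\{a=b\}+t\,\one\{a=\pi_{ij}(b)\},\qquad
M_i(y,x)=\prod_{j=1}^nM_{ij}(y_j,x_j).
\]
Consider the following homogeneous linear system in an unknown $\phi=(\phi(x):x\in Q)$, each $\phi(x)$ being a column vector of length $m$:
\begin{equation}\label{system}
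\sum_{x\in Q}M_i(y,x)\,L_i\,\phi(x)=0\qquad(i\in[k],\ y\in Q\setminus B_i).
\end{equation}
Its coefficient matrix $T(t)$ has entries in $\K[t]$ and has $mq^n$ columns.

At $t=1$ we have $M_i(y,x)=\one\{x=\pi_i(y)\}$, so the system says that $\phi(x)\in C_i$ whenever $x\notin\pi_i(B_i)$. Equivalently, $\phi(x)\in C(W(x))$ for every $x$. Thus
\begin{equation}\label{atone}
\rank T(1)=mq^n-\sum_{x\in Q}F(W(x)).
\end{equation}

We next exhibit solutions of \eqref{system} over $\K[t]$. Fix $z\in Q$, and pairwise disjoint sets $S_i$ ($i\in I(z)$) with $S_i$ witnessing $z\in B_i$. Write $e_1,\ldots,e_q$ for the standard basis of $\K^q$ and $\operatorname{adj}$ for the adjugate, and put
\[
v_{z,j}=\begin{cases}
\operatorname{adj}(M_{ij})\,e_{z_j}&\text{if $j\in S_i$ for some $i\in I(z)$},\\
e_{z_j}&\text{otherwise},
\end{cases}
\qquad\quad v_z(x)=\prod_{j=1}^nv_{z,j}(x_j).
\]
This is well defined because the $S_i$ are disjoint.

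\medskip\noindent\emph{Claim.} {\em For each $c\in C(I(z))$, the vector $\phi_{z,c}$ given by $\phi_{z,c}(x)=v_z(x)\,c$ satisfies \eqref{system}.}

\medskip\noindent\emph{Proof of Claim.} For this $\phi$, the left side of \eqref{system} equals
\[
\Bigl(\prod_{j=1}^n(M_{ij}v_{z,j})(y_j)\Bigr)L_ic.
\]
If $i\notin I(z)$, then $c\in C_i$ and so $L_ic=0$. Suppose $i\in I(z)$. Since $y\notin B_i$, there is some $j\in S_i$ with $y_j\neq z_j$. For this $j$ we have $M_{ij}v_{z,j}=\det(M_{ij})\,e_{z_j}$, whose $y_j$-entry is zero. This proves the Claim.

\medskip
Let $\Phi(t)$ be the matrix with columns $\phi_{z,c}$, where $z$ runs over $Q$ and $c$ over a basis of $C(I(z))$. At $t=0$ each $M_{ij}$ is the identity, so $v_z$ is the indicator of $\{z\}$ and the columns are linearly independent. Thus
\begin{equation}\label{atzero}
\rank\Phi(0)=\sum_{z\in Q}F(I(z)).
\end{equation}
Substituting a value for $t$ cannot increase the rank of a matrix over $\K[t]$, since a minor that is the zero polynomial stays zero. The Claim gives $T(t)\Phi(t)=0$, so
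\[
\rank T(1)+\rank\Phi(0)\leq\rank_{\K(t)}T(t)+\rank_{\K(t)}\Phi(t)\leq mq^n.
\]
With \eqref{atone} and \eqref{atzero}, this is the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tcoupling}]
We must show $\E X_F(\xi)\leq\E Y_F(\eta)$. Let $\alpha_j$ and $\beta_j$ be the laws of the $j$th columns of $\xi$ and $\eta$. All we use about them is that $(\alpha_j,\beta_j)$ lies in the set $P_j$ of pairs of probability measures on $\Omega_j^k$ whose $i$th marginals agree for each $i\in[k]$. This is a polytope defined over the rationals, so its rational points are dense. The notion of a witness does not involve the measures, so both expectations are polynomials in the entries of the $\alpha_j$ and $\beta_j$. We may therefore assume that all these entries are rational, with common denominator $q$.

Choose maps $(g_{1j},\ldots,g_{kj})$ and $(h_{1j},\ldots,h_{kj})$ from $[q]$ to $\Omega_j^k$ that carry the uniform measure to $\alpha_j$ and $\beta_j$ respectively. Each point of $\Omega_j$ has equally many preimages under $g_{ij}$ and $h_{ij}$, so $g_{ij}=h_{ij}\circ\pi_{ij}$ for some permutation $\pi_{ij}$ of $[q]$. We can now realize both couplings on the uniform space $Q=[q]^n$, by
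\[
\xi^i(z)=(g_{ij}(z_j))_{j\in[n]},\qquad\eta^i(x)=(h_{ij}(x_j))_{j\in[n]}.
\]
In the notation of Lemma~\ref{Lcount}, $\xi^i=\eta^i\circ\pi_i$.

Let $B_i=\{z:\xi^i(z)\in A_i\}$. Then $\pi_i(B_i)=\{x:\eta^i(x)\in A_i\}$, so $Y_F(\eta(x))=F(W(x))$. For each $z$, choose $I(z)$ occurring disjointly at $\xi(z)$ with $F(I(z))=X_F(\xi(z))$. A set that witnesses $\xi^i(z)\in A_i$ also witnesses $z\in B_i$, because $\xi^i_j(z)$ depends only on $z_j$. So Lemma~\ref{Lcount} applies, and dividing its conclusion by $q^n$ finishes the proof.
\end{proof}

\bigskip
For Theorem~\ref{Tall} we need only \eqref{BKR}, a special case of what we have just proved. Call a subset of a matroid \emph{cyclic} if it is a (possibly empty) union of circuits, and write $p^J=\prod_{i\in J}p_i$.

\begin{proof}[Proof of Theorem~\ref{Tall}]
We must show $\E X_F\leq\E F(R')$. Let $D=\{i:p_i>1/4\}$. The function $G(I)=F(I\cup D)-F(D)$, for $I\subseteq[k]\setminus D$, is the nullity function of the matroid obtained by contracting $D$. We have $X_F\leq F(D)+X_G$ and $F(R')=F(D)+G(R'\setminus D)$. So we may assume that every $p_i$ is at most $1/4$.

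Each set $I$ has at least $2^{F(I)}$ cyclic subsets: fix a basis of $I$ and take all unions of fundamental circuits of the $F(I)$ remaining elements. If $I$ occurs disjointly, so do these subsets. By Jensen's Inequality and \eqref{BKR},
\[
2^{\E X_F}\leq\E\,2^{X_F}\leq\sum_{J\text{ cyclic}}p^J.
\]
It therefore suffices to prove
\begin{equation}\label{cyclic}
\sum_{J\text{ cyclic}}p^J\leq2^{\E F(R')}.
\end{equation}

Form $R''$ by discarding each element of $R'$ independently with probability $1/2$, so that $\Pr(i\in R'')=2p_i$. For cyclic $J$, let $E_J$ be the event that
\[
J\subseteq R''\qquad\text{and}\qquad F(J\cup R'')=F(J).
\]
On $E_J$, no element of $R''\setminus J$ lies in a circuit of $R''$, since deleting it would leave a superset of $J$ with nullity less than $F(J)$. So on $E_J$ the set $J$ is the union of all circuits of $R''$. In particular the events $E_J$ are pairwise disjoint.

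The two conditions defining $E_J$ are independent, as the second involves only $R''\setminus J$. The first has probability $2^{|J|}p^J$. For the second, condition on $R'$ and extend a basis of $J$ to a basis of $J\cup R'$. The number of elements of $R'\setminus J$ outside this basis is
\[
F(J\cup R')-F(J)\leq F(R')+|J|,
\]
and the second condition holds if they are all discarded. Hence, again by Jensen's Inequality,
\[
\Pr(E_J)\geq2^{|J|}p^J\,\E\,2^{-F(R')-|J|}\geq p^J\,2^{-\E F(R')}.
\]
Summing over cyclic $J$ gives \eqref{cyclic}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BaK}
J.~D. Baron and J.~Kahn.
\newblock A natural extension of the BK inequality.
\newblock arXiv:1905.02883, 2019.

\bibitem{BF}
J.~van den Berg and U.~Fiebig.
\newblock On a combinatorial conjecture concerning disjoint occurrences of events.
\newblock {\em Ann. Probab.}, 15:354--374, 1987.

\bibitem{BK}
J.~van den Berg and H.~Kesten.
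\newblock Inequalities with applications to percolation and reliability.
\newblock {\em J. Appl. Probab.}, 22:556--569, 1985.

\bibitem{CV}
T.~C. Christofides and E.~Vaggelatou.
\newblock A connection between supermodular ordering and positive/negative association.
\newblock {\em J. Multivariate Anal.}, 88:138--151, 2004.

\bibitem{GR}
L.~Goldstein and Y.~Rinott.
\newblock Functional van den Berg--Kesten--Reimer inequalities and their duals, with applications.
\newblock arXiv:1508.07267, 2015.

\bibitem{KSS}
J.~Kahn, M.~Saks, and C.~Smyth.
\newblock The dual BKR inequality and Rudich's conjecture.
\newblock {\em Combin. Probab. Comput.}, 20:257--266, 2011.

\bibitem{Oxley}
J.~Oxley.
\newblock {\em Matroid Theory}.
\newblock Oxford University Press, 2nd edition, 2011.

\bibitem{Reimer}
D.~Reimer.
\newblock Proof of the van den Berg--Kesten conjecture.
\newblock {\em Combin. Probab. Comput.}, 9:27--32, 2000.

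\bibitem{Riedtmann}
C.~Riedtmann.
\newblock Degenerations for representations of quivers with relations.
\newblock {\em Ann. Sci. \'Ecole Norm. Sup. (4)}, 19:275--301, 1986.

\bibitem{Sam}
A.~Samorodnitsky.
\newblock An upper bound on $\ell_q$ norms of noisy functions.
\newblock {\em IEEE Trans. Inform. Theory}, 66:742--748, 2020.

\bibitem{Shao}
Q.-M. Shao.
\newblock A comparison theorem on moment inequalities between negatively associated and independent random variables.
\newblock {\em J. Theoret. Probab.}, 13:343--356, 2000.

\end{thebibliography}

\end{document}
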